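# Optimal Regret for Combinatorial Rising Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial rising bandit, a learner selects up to $L$ of $K$ base arms in each of $T$ rounds, and each base arm improves with use. The best known regret bound, due to Song et al., is a growth term plus a noise term of order $KT^{2/3}(\log T)^{1/3}$. We propose Pooled-Audit CUCB (PA-CUCB), which tests groups of base arms for growth jointly and for a random length of time. For every action family and every monotone Lipschitz reward, it sharpens the growth term and lowers the leading noise term to $(KL)^{1/3}T^{2/3}$. We prove that both terms are optimal up to constants among guarantees of this form. When increments decay as $n^{-c}$ with $1<c<2$, we also show that the minimax regret is $\Theta(K^{c-1}(LT)^{2-c}+\sqrt{KLT})$, and we refine this rate for individual action families.

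## 1 Introduction

Many actions are built from reusable parts, such as the links of a route or the skills in a robot's plan. Combinatorial bandits model the choice of such parts (Chen et al., 2013), and rising bandits model improvement through use (Heidari et al., 2016; Metelli et al., 2022). Song et al. (2026) joined the two in the Combinatorial Rising Bandit (CRB) framework and proposed the CRUCB algorithm.

However, their upper and lower bounds differ polynomially in both $T$ and $K$. For increments of order $n^{-c}$, the exponents of $T$ are $\max\{1/c,2/3\}$ and $\max\{2-c,1/2\}$. The upper bound is linear in $K$, while the lower bound does not involve $K$.

A toy example shows what can be gained. Take $K/L$ disjoint paths of length $L$ with unit noise, and let $M=LT/K$. A slope below $1/M$ can be charged to the growth term, so only steeper slopes need to be detected. Testing one edge for such a slope takes $M^{2/3}$ pulls. Testing the average over a path takes only $(M/\sqrt L)^{2/3}$.

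In a general action family, the rising edges may be spread thinly over the super arms that the learner tests, and averaging then hides them. We therefore give each pooled test a random threshold, so that a few tests run long enough to find a weak signal. Growth confirmed on one base arm then extends the exploration of all base arms.

We make three contributions.

- We propose PA-CUCB in Section 4. In Section 5.1 we show that it improves both main terms of the CRUCB bound, under the same assumptions on the instance and with no knowledge of its growth.
- In Section 5.2 we prove that every policy with a CRUCB-type guarantee must pay both improved terms.
- In Section 5.3 we determine the minimax regret under polynomial decay, and relate it to the greedy set cover of the action family.

Appendix A discusses earlier work, and Appendix B contains all proofs.

## 2 Problem formulation

We use the model of Song et al. (2026). Let $\mathcal S\subseteq2^{[K]}$ be the family of super arms, and set
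$$L:=\max_{S\in\mathcal S}|S|,\qquad M:=LT/K.$$
The $n$-th pull of base arm $i$ gives an outcome $X_i(n)$ with mean $\mu_i(n)\in[0,1]$. Outcomes are independent across arms and pulls, and are $\sigma^2$-subgaussian with $\sigma$ known. The increments $\gamma_i(n):=\mu_i(n+1)-\mu_i(n)$ are non-negative.

In round $t$, a possibly randomized policy plays $S_t\in\mathcal S$ and observes the outcomes of its base arms. Let $N_{i,t}$ count the pulls of $i$ up to and including round $t$.

**Assumption 1 (Concavity).** Each sequence $\gamma_i$ is non-increasing.

**Assumption 2 (Monotone Lipschitz reward).** When the current means are $\boldsymbol\mu$, the expected reward of $S$ is a known function $r(S,\boldsymbol\mu)$. It is non-decreasing in $\boldsymbol\mu$, vanishes at $\boldsymbol 0$, and satisfies
$$|r(S,\boldsymbol\mu)-r(S,\boldsymbol\mu')|\le B\sum_{i\in S}|\mu_i-\mu_i'|.$$

Both assumptions hold throughout. The *additive* reward is $B\sum_{i\in S}\mu_i$. The oracle $\mathtt{Solver}(\boldsymbol I)$ returns a maximizer of $r(\cdot,\boldsymbol I)$ over $\mathcal S$. We write $\lesssim$ for inequality up to a universal constant, and $\lesssim_c$ when the constant may depend on $c$.

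**Regret minimization.** The regret $\mathrm{Reg}(\pi,T)$ is the expected total reward of the optimal policy for the instance minus that of $\pi$. Define the cumulative increment
$$\Upsilon(m,q):=\sum_{n=1}^{m-1}\max_i\gamma_i(n)^q.$$
For $B=1$ and a fixed window parameter, Theorem 3 of Song et al. bounds the regret of CRUCB, for all $q\in[0,1]$, by
$$O\Big(KL+KT^q\,\Upsilon(\lceil M\rceil,q)+K(\sigma T)^{2/3}(\log 4T)^{1/3}\Big).\tag{1}$$
Let $\mathcal A_c$ be the class of instances with $\gamma_i(n)\le(n+1)^{-c}$ for all $i$ and $n<T$. For $1<c<2$, their Theorem 5 gives the lower bound $\Omega(LT^{2-c}+L\sqrt T)$ on this class.

## 3 A benchmark for optimality

For non-additive rewards, the optimal policy need not be constant (Song et al., 2026, Theorem 1). We avoid describing it by competing with fully trained base arms.

Pulls beyond $T$ never occur, so we set $X_i(n)=\mu_i(n)=\mu_i(T)=:\mu_i^\infty$ for $n>T$. Let $S^\circ$ maximize $r(\cdot,\boldsymbol\mu^\infty)$, with value $r^\circ$. Write $r_t:=r(S_t,(\mu_i(N_{i,t}))_{i\in S_t})$.

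**Lemma 1.** *We have $0\le r^\circ-r_t\le BL$ and $\mathrm{Reg}(\pi,T)\le\sum_t\mathbb E[r^\circ-r_t]$. If $S_t=\mathtt{Solver}(\boldsymbol I)$ with $\boldsymbol I\in[0,1]^K$, then*
$$r^\circ-r_t\le B\underbrace{\sum_{i\in S^\circ}(\mu_i^\infty-I_i)_+}_{\text{deficit}}+B\underbrace{\sum_{i\in S_t}(I_i-\mu_i(N_{i,t}))_+}_{\text{excess}}.$$

The proof is in Appendix B.1. Our indices accept some deficit in exchange for a much smaller excess.

## 4 Proposed method: PA-CUCB

PA-CUCB keeps a common *burn-in length* $u$. A base arm has the largest possible index until it has been pulled $u$ times. Set
$$z:=2\sigma\sqrt{\log(4KT^2)},\qquad u_0:=\Big\lceil\max\big\{4,\ (\sigma M/\sqrt L)^{2/3},\ z\sqrt M\big\}\Big\rceil.$$

**Estimation.** Let $\hat\mu_i(N)$ be the average of $X_i(n)$ over $N/2<n\le N$. If arm $i$ has been pulled $N_i$ times, its index is
$$I_i:=\begin{cases}1,&N_i<u,\\ \mathrm{clip}_{[0,1]}\big(\hat\mu_i(N_i)+130z/\sqrt{N_i}\big),&N_i\ge u.\end{cases}\tag{2}$$
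Throughout, the *scale* $h$ ranges over $1,2,4,\dots$. The first $3h$ outcomes give the slope estimate
$$\hat s_i(h):=\frac1{h^2}\sum_{n=h+1}^{2h}\big(X_i(n+h)-X_i(n)\big).$$
For a set $A$ of base arms, the pooled slope and its noise level are
$$\hat g_h:=\frac ML\sum_{i\in A}\hat s_i(h),\qquad v_h:=\frac{\sigma M}{L}\sqrt{\frac{2|A|}{h^3}}.$$

> **Algorithm 1: PA-CUCB**
>
> Set $u\leftarrow u_0$. Repeat the following, halting after round $T$.
>
> 1. Compute (2) and set $S\leftarrow\mathtt{Solver}(\boldsymbol I)$. Let $A$ be the set of never-pulled arms in $S$.
> 2. If $A=\emptyset$, play $S$ once.
> 3. Otherwise, *audit* $A$. Draw $\theta$ uniformly from $[0,1]$. For $h=1,2,4,\dots$:
>    - Play $S$ until the audit has lasted $3h$ rounds.
>    - If $\hat s_i(h)\ge1/M+zh^{-3/2}$ for some $i\in A$, set $u\leftarrow\max\{u,12h\}$.
>    - If $3h\ge u_0$ and $\max\{2v_h,\hat g_h\}\le\theta$, end the audit.

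**Audits.** The pooled test decides how long to keep looking. The individual test certifies that the instance is still rising, which pays for a longer burn-in on every arm. Each base arm is audited at most once, and there is at most one oracle call per round.

## 5 Regret analysis

### 5.1 Regret upper bound of PA-CUCB

We measure the growth of an instance by
$$\Psi:=\min\Big\{M,\ \max_{i\in[K]}\sum_{n=1}^{T-1}\min\{1,M\gamma_i(n)\}\Big\}.$$

**Theorem 1.** *On every CRB instance, PA-CUCB satisfies*
$$\mathrm{Reg}(\pi,T)\lesssim\underbrace{BK(1+\Psi)}_{(i)}+\underbrace{B(KL)^{1/3}(\sigma T)^{2/3}}_{(ii)}+\underbrace{B\sigma\sqrt{KLT\log(2KT)}}_{(iii)}.$$

Term (i) is the cost of growth, and term (ii) is the cost of testing for it. Term (iii) is the usual cost of a stationary problem, and is of lower order in $T$ than (ii).

Term (ii) is smaller than its counterpart in (1) by the factor $(K^2\log(4T)/L)^{1/3}$. This exceeds $K^{1/3}$ for every $L$. The next result compares the growth terms.

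**Corollary 1.** *For every $q\in[0,1]$,*
$$\Psi\le\min\big\{M^q\,\Upsilon(T,q),\ 1+2T^q\,\Upsilon(\lceil M\rceil,q)\big\}.$$
*In particular, PA-CUCB satisfies (1). On $\mathcal A_c$, for every $c>1$ and $M\ge1$,*
$$\mathrm{Reg}(\pi,T)\lesssim_c BK^{1-1/c}(LT)^{1/c}+(ii)+(iii).\tag{3}$$
*If $T$ is unknown, restarting with doubled horizons preserves (3). For each fixed $q>0$, it also preserves the two $\Upsilon$-bounds on the regret, up to a factor $O(1/q)$ and an additive $O(BK\log(2+M))$.*

On $\mathcal A_c$, the growth term of CRUCB is $KT^{1/c}\log M$. So (3) saves a factor $(K/L)^{1/c}\log M$. The proofs are in Appendices B.2 and B.3.

### 5.2 Regret lower bound for adaptive policies

Call a policy *$w$-robust* if its regret is at most $BLT/16$ whenever $\gamma_i(n)=0$ for all $i$ and all $n>w$. This asks only for a constant-factor gain over the trivial bound on instances that stop rising early.

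**Theorem 2.** *Let $K\ge2L$, let $\mathcal S$ consist of $\lfloor K/L\rfloor$ disjoint sets of size $L$, and let the reward be additive. Let $w\ge1$ and $m\ge0$ be integers with $64\sigma^2/L\le w\le T/4$ and $m\le w/4$. There is an instance with $\max_i\gamma_i(n)=w^{-1}\mathbf 1\{n\le m\}$ on which every $w$-robust policy has*
$$\mathrm{Reg}(\pi,T)\ge\frac{BK}{60}\Big(1+m+(\sigma w/\sqrt L)^{2/3}\Big).$$

The proof is in Appendix B.4. To apply the theorem, fix $K,L,\sigma$ and a constant $\kappa\ge1$. Suppose that a policy guarantees
$$\mathrm{Reg}(\pi,T)\le\kappa BK\inf_{0<q\le1}T^q\,\Upsilon(\lceil M\rceil,q)+o(T)\tag{4}$$
uniformly over instances. Both (1) and Theorem 1 give guarantees of this form.

If growth stops after $w$ pulls, letting $q\downarrow0$ shows that the infimum is at most $w$. So for large $T$ the policy is $w$-robust with $w=\lfloor M/(32\kappa)\rfloor$. Theorem 2 then has the following consequences, with constants depending only on $\kappa$.

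- For every $m\le w/4$, the instance has $\Psi=m$, and the regret is of order at least (i) + (ii).
- For $m=0$, the instance is stationary, and the policy still pays term (ii).
- For $m=\lfloor w^{1/c}\rfloor-1$, the instance lies in $\mathcal A_c$, and the policy pays the first two terms of (3).

Thus no policy satisfying (4) can improve the leading terms of Theorem 1 or of (3).

### 5.3 Minimax regret over a fine-grained class

A policy designed for one class $\mathcal A_c$ need not satisfy (4), and it can do better. Fix $1<c<2$ and put
$$W(x):=x^{2-c}+\sigma\sqrt x.$$
Run greedy set cover on $\mathcal S$. At step $k$, choose a super arm $C_k$ whose set $D_k$ of uncovered base arms is largest, and stop when no new arm can be covered. We call the non-increasing sequence $\ell_k:=|D_k|$ the *cover profile*, and set $\ell_k=0$ after the last step.

Given numbers $M_i\ge1$, consider the policy that plays $\mathtt{Solver}(\boldsymbol I)$ in every round with the following indices. An unpulled arm has $I_i=1$. Otherwise, with $h$ the largest scale not exceeding $N_i$,
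$$I_i:=\mathrm{clip}_{[0,1]}\Big(\frac1h\sum_{n\le h}X_i(n)+\frac{h^{1-c}}{(c-1)(2-c)}+\frac{\sigma M_i^{1/4}}{h^{3/4}}\Big).\tag{5}$$

**Theorem 3.** *Let $T\ge K$. On $\mathcal A_c$, policy (5) with $M_i=M$ has regret $\lesssim_c BKW(M)$. With $M_i=T/k$ for $i\in D_k$, it has regret*
$$\lesssim_c B\sum_{k\ge1}\ell_kW(T/k).$$

**Theorem 4.** *Let $T\ge K\max\{2,\sigma^2\}$, and write $\Gamma:=B\sum_{k\ge2}\ell_kW(T/k)$.*

*(a) For every family $\mathcal S$, there is a reward satisfying Assumption 2 for which the minimax regret over $\mathcal A_c$ is $\gtrsim_c\Gamma/\log(2L)$.*

*(b) For every cover profile, there is a family with that profile for which the minimax regret over $\mathcal A_c$, with additive reward, is $\gtrsim_c\Gamma$.*

The proofs are in Appendices B.5 and B.6. If $\ell_2=\Omega(L)$, the term $k=1$ in Theorem 3 is comparable to the term $k=2$. For every such family, the two theorems determine the minimax regret under the hardest reward up to a factor $O(\log 2L)$.

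For $K\ge2L$, the profile with $\ell_k=L$ for $k\le K/L$ has $\Gamma\ge BKW(M)/3$. This gives the exact worst-case rate.

**Corollary 2.** *For $K\ge2L$ and $T\ge K\max\{2,\sigma^2\}$,*
$$\sup_{\mathcal S,r}\ \inf_\pi\ \sup_{\nu\in\mathcal A_c}\mathrm{Reg}_\nu(\pi,T)=\Theta_c\Big(BK^{c-1}(LT)^{2-c}+B\sigma\sqrt{KLT}\Big).$$

The lower bound for the second term uses only stationary instances. Hence term (iii) of Theorem 1 is optimal up to its logarithm.

## 6 Conclusion

Randomized pooled audits improve the regret bound for CRB, and the resulting leading terms are optimal among guarantees of the form (4). The results also explain the gap in Song et al.: the exponent $\max\{2-c,1/2\}$ is minimax, while $\max\{1/c,2/3\}$ is the best that a policy satisfying (4) can achieve. We leave open whether the logarithms in term (iii) and in Theorem 4(a) are needed. The constants are not tuned, and we have not evaluated the algorithms empirically.

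## Appendix A: Comparison with existing studies

**Rising bandits.** The closest work is Song et al. (2026), which builds on Metelli et al. (2022). The finite-difference slope estimate, the quantity $\Upsilon$, and the use of truncated sums of increments come from Metelli et al. Their bound for $L=1$ has a noise term $\tilde O(KT^{2/3})$, which Theorem 1 lowers to leading order $K^{1/3}T^{2/3}$.

Fiandri et al. (2024) use ramp-shaped curves to prove two-armed lower bounds, including one of order $T^{2/3}$. Theorem 2 uses similar ramps. It adds the dependence on $K$ and $L$, and shows that robust policies pay this cost on a stationary instance. Its form follows lower bounds for adaptation such as Locatelli and Carpentier (2018). Amichay and Mansour (2025) study exactly linear growth, and Migali et al. (2025) study restless arms.

**Stationary semi-bandits.** Passing optimistic indices to an oracle follows Chen et al. (2013). The stationary lower bound $\Omega(\sqrt{KLT})$ is known (Kveton et al., 2015). Index (5) adapts the idea of MOSS (Audibert and Bubeck, 2009), which Ye et al. (2025) extended to additive semi-bandits with regret $O(\sqrt{KLT}\log L)$. They also bound the deficit in expectation.

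**Other borrowed ideas.** Randomizing the length of a test is related to Levin's work-investment strategy (see Goldreich, 2017) and to the randomized checks of Auer et al. (2019). Lemma 3 below is a version of secret sharing from random linear codes (Chen et al., 2007).

## Appendix B: Proof of theorems

### B.1 Proof of Lemma 1

By monotonicity, every policy has mean reward in $[0,r^\circ]$ in every round, and $r^\circ\le BL$. This gives the first two claims. Assumption 2 also gives
$$r(S,\boldsymbol x)\le r(S,\boldsymbol x\vee\boldsymbol y)\le r(S,\boldsymbol y)+B\sum_{i\in S}(x_i-y_i)_+.$$
Apply this to $S^\circ$ with $(\boldsymbol x,\boldsymbol y)=(\boldsymbol\mu^\infty,\boldsymbol I)$, and to $S_t$ with $\boldsymbol x=\boldsymbol I$ and $\boldsymbol y$ the current means. Combine the two using $r(S^\circ,\boldsymbol I)\le r(S_t,\boldsymbol I)$. ∎

### B.2 Proof of Theorem 1

**Set up.** Let $\psi:=\max_i\sum_{n\ge1}\min\{1,M\gamma_i(n)\}$. We prove
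$$\sum_t\mathbb E[r^\circ-r_t]\lesssim BK(\psi+u_0).\tag{6}$$
The left side is also at most $BKM$, and $Ku_0\lesssim K+(KL)^{1/3}(\sigma T)^{2/3}+z\sqrt{KLT}$. So (6) implies the theorem.

By concavity,
$$\gamma_i(n)\ge1/M\quad\Longrightarrow\quad n\le\psi.\tag{7}$$
The mean $s_i(h):=\mathbb E\hat s_i(h)$ is a weighted average of increments with indices between $h$ and $3h$. Hence
$$\gamma_i(3h)\le s_i(h)\le\gamma_i(h).\tag{8}$$

Let $\bar\mu_i(N):=\mathbb E\hat\mu_i(N)$. Let $\mathcal E$ be the event that, for all $i$, all $N\le T$ and all scales with $3h\le T$,
$$|\hat\mu_i(N)-\bar\mu_i(N)|\le zN^{-1/2},\qquad|\hat s_i(h)-s_i(h)|\le zh^{-3/2}.$$
These errors are subgaussian with parameters at most $2\sigma^2/N$ and $2\sigma^2/h^3$. A union bound over at most $2KT$ of them gives $\mathbb P(\mathcal E^c)\le1/T$. So $\mathcal E^c$ contributes at most $BL\le BK$ to (6).

On $\mathcal E$, an update of $u$ at scale $h$ implies $\gamma_i(h)\ge1/M$ for some $i$. By (7), at all times,
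$$u\le\max\{u_0,12\psi\}.\tag{9}$$

We apply Lemma 1 in each round, with $\boldsymbol I$ the vector most recently passed to the oracle.

**Step 1: The length of an audit.** Condition on the history at the start of an audit of $A$. The threshold $\theta$ and the outcomes of arms in $A$ have not been observed, so they keep their original independent laws. Thus $\hat g_h$ has mean $g_h:=\frac ML\sum_{i\in A}s_i(h)\ge0$ and variance at most $v_h^2$.

Let $H$ be the scale at which the audit would end if the horizon did not interrupt it. For $n\ge3$, let $h(n)$ be the scale with $3h(n)\le n<6h(n)$.

**Lemma 2.** *Conditionally on this history:*

*(a) If $3h\ge u_0$, then $\mathbb P(H>h)\le g_h+3v_h$.*

*(b) If $n\ge3$ and $0<g\le\frac ML\sum_{i\in A}\gamma_i(n)$, then $\mathbb P(H\ge h(n))\ge g/(3+g)$.*

*Proof.* (a) If $H>h$, then $\theta<\max\{2v_h,\hat g_h\}\le2v_h+g_h+|\hat g_h-g_h|$. Since $\theta$ is uniform and independent of the outcomes, the probability of this is at most the expectation of the right side.

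(b) By (8), $g_h\ge g$ for all $h\le h(n)$. Put $y=\min\{1,g/2\}$. Let $F$ be the event that some $h<h(n)$ has both $2v_h\le y$ and $\hat g_h\le g/2$. Doubling $h$ divides $v_h^2$ by $8$, so Chebyshev's inequality gives
$$\mathbb P(F)\le\sum_{h:\,2v_h\le y}\frac{4v_h^2}{g^2}\le\frac{8y^2}{7g^2}.$$
If $\theta\le y$ and $F$ fails, the audit cannot end before scale $h(n)$. Therefore
$$\mathbb P(H\ge h(n))\ge y\Big(1-\frac{8y^2}{7g^2}\Big).$$
For $g\le2$, this equals $5g/14\ge g/(3+g)$. For $g>2$, it equals $1-8/(7g^2)\ge1-3/(3+g)$. ∎

Number the audits $j=1,2,\dots$, with sets $A_j$ and final scales $H_j$. The sets $A_j$ are disjoint.

**Step 2: The deficit.** For $n\ge3$, call arm $i$ *steep at $n$* if
$$\gamma_i(n)\ge1/M+30zn^{-3/2}.$$
Let $G_{j,n}$ be the sum of $\gamma_i(n)$ over arms of $A_j$ that are steep at $n$. Say that audit $j$ *catches* $n$ if $G_{j,n}>0$ and $H_j\ge h(n)$. Define
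$$Z_n:=\sum_jG_{j,n}\,\mathbf 1\{\text{none of audits }1,\dots,j\text{ catches }n\}.$$

Let $p_j$ be the probability that audit $j$ catches $n$, given the history at its start. Lemma 2(b) with $g=\frac MLG_{j,n}$ gives $g(1-p_j)\le3p_j$, and this is trivial when $g=0$. Hence
$$\mathbb EZ_n\le\frac{3L}M\sum_j\mathbb P(\text{audit }j\text{ is the first to catch }n)\le\frac{3L}M.$$
By (7), $Z_n=0$ for $n>\psi$. So
$$\mathbb E\sum_nZ_n\le3L\psi/M.\tag{10}$$

Now work on $\mathcal E$. Suppose a completed audit catches $n$, and let $h=h(n)$. Since $6^{3/2}<15$, an arm of that audit which is steep at $n$ satisfies
$$\hat s_i(h)\ge\gamma_i(n)-zh^{-3/2}\ge1/M+zh^{-3/2}.$$
So that audit has made $u\ge12h>2n$. At any oracle call, therefore, no $n>u/2$ has been caught yet. For each such $n$, the steep increments at $n$ of all previously pulled arms sum to at most $Z_n$.

Consider an oracle call. Arms with $N_i<u$ have no deficit. For an arm with $N_i=N\ge u\ge4$,
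$$\mu_i^\infty-\bar\mu_i(N)\le\sum_{n>N/2}\gamma_i(n).$$
An increment that is not steep is at most $\min\{\gamma_i(n),1/M\}+30zn^{-3/2}$. Also, $\sum_{n>N/2}n^{-3/2}\le3\sqrt{2/N}$. So these increments sum to at most $\psi/M+128z/\sqrt N$. The bonus in (2) covers the second part and the estimation error, which leaves
$$(\mu_i^\infty-I_i)_+\le\frac\psi M+\sum_{n>u/2}\gamma_i(n)\,\mathbf 1\{i\text{ is steep at }n\}.$$
Summing over $S^\circ$, the deficit in every round is at most $L\psi/M+\sum_nZ_n$. By (10), the expected total deficit on $\mathcal E$ is at most $4TL\psi/M=4K\psi$.

**Step 3: The excess in regular rounds.** Let $h_*$ be the smallest scale that is at least $u_0+4\psi$, and put $U:=3h_*$. Then $u_0\le U\lesssim u_0+\psi$, and $u\le U$ on $\mathcal E$ by (9). Call the rounds of an audit after its first $U$ rounds *late*, and call all other rounds *regular*.

On $\mathcal E$, an index computed at a count $N\ge U$ exceeds the mean of any later pull of that arm by at most $131z/\sqrt N$.

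The first $2U$ pulls of each arm have excess at most $1$ each. If the $n$-th pull of an arm is regular and $n>2U$, its index was computed at a count $N\ge n-U>n/2>U$. Since $\sum_iN_{i,T}\le LT$, the total excess in regular rounds on $\mathcal E$ is
$$\lesssim KU+z\sum_i\sqrt{N_{i,T}}\le KU+Kz\sqrt M\le2KU.$$

**Step 4: The excess in late rounds.** Audit $j$ has at most $O_j:=\sum_{h\ge h_*}3h\,\mathbf 1\{H_j>h\}$ late rounds.

By (8) and concavity, $hs_i(h)\le2\sum_{h/2<n\le h}\gamma_i(n)$. By (7), $M\gamma_i(n)<1$ for $n>h_*/2$, because $h_*/2>\psi$. Thus $\sum_{h\ge h_*}hg_h\le2|A_j|\psi/L$. The terms $hv_h$ decrease geometrically. Lemma 2(a) now gives
$$\mathbb E[O_j\mid\text{history at the start of audit }j]\lesssim\frac{|A_j|\psi}L+\frac{\sigma M\sqrt{|A_j|}}{L\sqrt U}.\tag{11}$$

Let $a_j$ count the base arms of the super arm played in audit $j$ that have fewer than $U$ pulls at its start. A completed audit lasts at least $u_0$ rounds, so each arm is counted at most $\lceil U/u_0\rceil$ times. Hence $\sum_ja_j\le2KU/u_0$.

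On $\mathcal E$, each round of audit $j$ has excess at most
$$e_j:=\min\{L,\ a_j+131zL/\sqrt U\},$$
which is determined at the start of the audit. Use the first bound on $e_j$ for the first term of (11), and the second bound for the second term. Since $\sqrt{|A_j|}\le\min\{\sqrt L,|A_j|\}$ and $\sum_j|A_j|\le K$,
$$\mathbb E\sum_je_jO_j\lesssim K\psi+\frac{KU}{u_0}\cdot\frac{\sigma M}{\sqrt{LU}}+\frac{Kz\sigma M}U\lesssim KU.$$
The last step uses $\sigma M/\sqrt L\le u_0^{3/2}$ and $z\sigma M\le z^2M\le u_0^2$.

Steps 2–4 and Lemma 1 prove (6). ∎

### B.3 Proof of Corollary 1

For $0<x\le M$, let $\Psi(x)$ denote $\Psi$ with $M$ replaced by $x$. Put $m=\lceil M\rceil$ and $\bar\gamma=\max_i\gamma_i$. Using $\min\{1,y\}\le y^q$, and splitting the sum at $m$ for the second inequality, we get
$$\Psi(x)\le x^q\Upsilon(T,q),\qquad\Psi(x)\le x^q\Upsilon(m,q)+x\min\{1,T\bar\gamma(m)\}.\tag{12}$$
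By concavity,
$$M\min\{1,T\bar\gamma(m)\}\le\sum_{n\le m}\min\{1,T\bar\gamma(n)\}\le1+T^q\Upsilon(m,q).$$
Taking $x=M$ proves the bound on $\Psi$. On $\mathcal A_c$,
$$\Psi(x)\le\int_0^\infty\min\{1,xy^{-c}\}\,dy=\frac c{c-1}x^{1/c},\tag{13}$$
which gives (3).

**Comparison with (1).** Let $B=1$. If $K\ge T$, the regret is at most $LT\le KL$. Otherwise, term (iii) can be replaced by its minimum with the trivial bound $KM$. Since $\min\{x,y\}\le x^{1/3}y^{2/3}$, this minimum is $\lesssim K(\sigma M)^{2/3}(\log4T)^{1/3}$.

Song et al. evaluate $\Upsilon$ at a fixed fraction of $M$. This changes only constants, because the summands of $\Upsilon$ are non-increasing, and the regret is $O(K)$ when $M$ is bounded.

**Unknown horizon.** Run fresh copies of PA-CUCB with horizons $2^e$, for $e=0,1,\dots$. The copies started by time $T$ have $x_e:=2^eL/K\le M$. Given the past, each copy faces shifted curves with the same limits and no larger increments.

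The proof of (6) applies to any concave non-decreasing curves with limits $\boldsymbol\mu^\infty$. So copy $e$ costs $\lesssim BK(1+\Psi(x_e))$ plus its terms (ii) and (iii). Stopping the last copy early only helps, since $r^\circ-r_t\ge0$.

Copies with $x_e<1$ cost at most $2BK$ in total, and $O(\log(2+M))$ copies remain. Terms (ii) and (iii) and the bounds (12) and (13) all sum geometrically over $e$, with $\sum_ex_e^q\lesssim M^q/q$. Finally, $\log(2+M)\lesssim_cM^{1/c}$ for $M\ge1$. ∎

### B.4 Proof of Theorem 2

Let $C_1,\dots,C_k$ be the super arms. Since $k=\lfloor K/L\rfloor\ge2$, we have $(k-1)L\ge K/3$. All outcomes are Gaussian with variance $\sigma^2$.

In instance $\nu_0$, arms in $C_1$ have mean $1/2$, and all other arms have $\mu_i(n)=\min\{n-1,m\}/w\le1/4$. For $j\ge2$, instance $\nu_j$ differs only in that arms of $C_j$ have $\mu_i(n)=\min\{n-1,w\}/w$.

Put $d=\lfloor(\sigma w/\sqrt L)^{2/3}\rfloor$. The condition on $w$ gives $d\le w/4$. Let $F_j$ be the event that $C_j$ is played at most $m+d$ times.

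**Instance $\nu_j$.** The optimal value is at least $BL(T-w)\ge3BLT/4$. It is also at least the total mean reward of every action sequence. On $F_j$, the policy's total mean reward is at most $BLT/2$. So the regret is at least $\mathbb P_j(F_j)BLT/4$, and robustness gives $\mathbb P_j(F_j)\le1/4$.

**Instance $\nu_0$.** The event $F_j$ is determined by the policy's randomness, the outcomes outside $C_j$, and the first $m+d$ outcomes of each arm in $C_j$. If $d=0$, these have the same law under $\nu_0$ and $\nu_j$. Otherwise their KL divergence is
$$L\sum_{l=0}^{d-1}\frac{l^2}{2\sigma^2w^2}\le\frac{Ld^3}{6\sigma^2w^2}\le\frac16.$$
Pinsker's inequality gives $\mathbb P_0(F_j)\le1/4+1/\sqrt{12}<3/5$. Each play of $C_j$ costs at least $BL/4$ under $\nu_0$, so
$$\mathrm{Reg}_{\nu_0}(\pi,T)\ge(k-1)\cdot\frac25\,(m+d+1)\,\frac{BL}4\ge\frac{BK}{30}(m+d+1).$$
The theorem follows from $2(d+1)\ge1+(\sigma w/\sqrt L)^{2/3}$. ∎

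### B.5 Proof of Theorem 3

Put $a=c-1$ and fix an arm $i$. Let $\xi_h$ be the centered average of its first $h$ outcomes, and let $\beta_h=\sigma M_i^{1/4}h^{-3/4}$. Subgaussianity gives $\mathbb E\xi_h^2\le\sigma^2/h$ and $\mathbb E\xi_h^4\le16\sigma^4/h^2$. So for $\beta>0$,
$$\mathbb E(\pm\xi_h-\beta)_+\le\min\big\{\sigma h^{-1/2},\ 16\sigma^4h^{-2}\beta^{-3}\big\}.\tag{14}$$
If $\sigma=0$, all noise terms below vanish.

**Deficit.** On $\mathcal A_c$, we have $\mu_i^\infty-\mu_i(n)\le n^{-a}/a$. The average of this over $n\le h$ is at most $h^{-a}/(a(1-a))$, the middle term of (5). So the arm's deficit is always at most $\sum_h(-\xi_h-\beta_h)_+$. By (14), its expectation is at most
$$\sum_{h\le M_i}16\sigma h^{1/4}M_i^{-3/4}+\sum_{h>M_i}\sigma h^{-1/2}\lesssim\sigma M_i^{-1/2}\le W(M_i)/M_i.$$

**Excess.** The first pull has excess at most $1\le W(M_i)$. Scale $h$ is used for at most $h$ pulls, each with excess at most $h^{-a}/(a(1-a))+\beta_h+(\xi_h)_+$. The scales $h\le M_i$ therefore contribute $\lesssim_cW(M_i)$ in expectation.

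For $h>M_i$, the excess per pull is at most $O_c(W(M_i)/M_i)+(\xi_h-\sigma M_i^{-1/2})_+$. By (14), the second part contributes at most $\sum_{h>M_i}16\sigma M_i^{3/2}/h\lesssim W(M_i)$ in expectation.

Lemma 1 now gives
$$\mathrm{Reg}(\pi,T)\lesssim_cB\sum_iW(M_i)+BT\max_{S\in\mathcal S}\sum_{i\in S}\frac{W(M_i)}{M_i},$$
where the first sum is over arms that lie in some super arm.

For $M_i=M$, both terms are at most $BKW(M)$. Now let $M_i=T/k(i)$, where $i\in D_{k(i)}$. The first term is $B\sum_k\ell_kW(T/k)$. The greedy rule ensures that every $S\in\mathcal S$ has at most $\ell_k$ arms with $k(i)\ge k$. Since $W$ is increasing,
$$T\sum_{i\in S}\frac{W(M_i)}{M_i}=\sum_{i\in S}k(i)\,W\Big(\frac T{k(i)}\Big)\le\sum_{i\in S}\sum_{k\le k(i)}W(T/k)\le\sum_k\ell_kW(T/k).\qquad∎$$

### B.6 Proof of Theorem 4

We hide one good block of base arms among many. Other super arms may overlap many blocks, so we encode the quality of a block in such a way that a small part of it reveals nothing.

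**Lemma 3.** *Let $\ell\ge1$ and $\rho=\ell/100$. There are distributions $Q_0,Q_1$ on subsets $V\subseteq[\ell]$ such that:*

1. *all sets in the support of $Q_1$ have the same size $d$;*
2. *$|V\setminus V'|>\rho$ for all $V\in\operatorname{supp}Q_1$ and $V'\in\operatorname{supp}Q_0$;*
3. *for every $J\subseteq[\ell]$ with $|J|\le\rho$, the set $V\cap J$ has the same law under $Q_0$ and $Q_1$.*

*Proof.* For $\ell<100$, let $Q_0$ and $Q_1$ be the point masses at $\emptyset$ and $[\ell]$.

Otherwise, put $d=\lfloor\ell/2\rfloor$ and $e=\lfloor d/2\rfloor$. Since $\rho\le d/40$ and the binary entropy of $1/40$ is below $1/4$, at most $2^{d/4}$ vectors in $\mathbb F_2^d$ have weight at most $\rho$. Draw $G\in\mathbb F_2^{d\times e}$ and $y_0\in\mathbb F_2^d$ independently and uniformly.

For each such vector $x$, the event $y_0+x\in\operatorname{Im}G$ has probability at most $2^{e-d}\le2^{-e}$. If $x\ne0$, the event $x^\top G=0$ has probability $2^{-e}$. Since $2^{1+d/4-e}<1$, we can fix $G$ and $y_0$ that avoid all these events.

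Identify $2d$ elements of $[\ell]$ with $[d]\times\mathbb F_2$. For $b\in\{0,1\}$, let $Q_b$ be the law of
$$\{(s,(Gy+by_0)_s):s\in[d]\},$$
with $y$ uniform in $\mathbb F_2^e$. Property 1 is immediate. Property 2 holds because $y_0$ is at distance more than $\rho$ from $\operatorname{Im}G$. Property 3 holds because any set of at most $\rho$ rows of $G$ is linearly independent. ∎

**Lemma 4.** *Let $E_1,\dots,E_p$, with $p\ge2$, be disjoint blocks of size $\ell$, contained in distinct super arms $P_1,\dots,P_p$. Suppose that every super arm meets $\bigcup_jE_j$ in at most $2\ell$ arms, and put $m=\lceil1600T/p\rceil$.*

*Take two outcome laws with non-decreasing mean curves $\mu^-\le\mu^+$, whose first $m$ outcomes are within total variation distance $1/800$. Then there are a reward satisfying Assumption 2 and a prior on instances under which every policy has average regret at least*
$$\frac{B\ell}{400}\sum_{t\le T}\big(\mu^+(t)-\mu^-(t)\big).$$
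*In these instances, each arm follows one of the two laws or is identically zero.*

*Proof.* Identify each block with $[\ell]$. Define
$$r(P_j,\boldsymbol\mu)=B\max_{V\in\operatorname{supp}Q_1}\sum_{i\in V}\mu_i,$$
where $V$ is read as a subset of $E_j$. Give all other super arms reward zero. This satisfies Assumption 2.

Draw sets $V_j\subseteq E_j$ independently. Arms in $V_j$ follow the law with means $\mu^+$, arms in $E_j\setminus V_j$ follow the other law, and arms outside the blocks are zero. Under $\mathbb P_0$, every $V_j$ has law $Q_0$. Under $\mathbb P_j$, the set $V_j$ has law $Q_1$ and the others have law $Q_0$. The prior is the uniform mixture of $\mathbb P_1,\dots,\mathbb P_p$.

Under $\mathbb P_j$, always playing $P_j$ earns $Bd\mu^+(t)$ in round $t$, and no policy earns more in that round. By property 2, any other super arm earns at least $B\rho(\mu^+(t)-\mu^-(t))$ less. It therefore suffices to show, for every $t$, that
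$$\frac1p\sum_j\mathbb P_j(S_t=P_j)\le\frac34.\tag{15}$$

For each arm in a block, generate both possible outcome sequences. Couple them so that their first $m$ entries differ with probability at most $1/800$. Do this independently across arms and independently of the sets $V_j$. Call an arm *exposed* if these entries differ or if it is pulled more than $m$ times. Let $Y_j$ count the exposed arms in $E_j$.

Condition on all these sequences, on the policy's randomness, and on $V_{j'}$ for $j'\ne j$. The run can then be simulated by a decision tree that asks whether $i\in V_j$ only when $i$ is exposed. By property 3, each leaf of depth at most $\rho$ has the same probability under $Q_0$ and $Q_1$. Hence
$$\mathbb P_j(S_t=P_j)\le\mathbb P_0(S_t=P_j)+\mathbb P_0(Y_j>\rho).$$
The blocks receive at most $2\ell T$ pulls in total, so
$$\sum_j\mathbb E_0Y_j\le\frac{p\ell}{800}+\frac{2\ell T}m\le\frac{p\ell}{400}.$$
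By Markov's inequality, the left side of (15) is at most $1/p+1/4\le3/4$. ∎

**Choice of blocks.** Assume $\ell_2>0$, since otherwise $\Gamma=0$. Let $a=c-1$. For $b\in\{a,1/2\}$, choose $k\ge2$ maximizing $\ell_kk^b$.

- If $k>13000$, take subsets of size $\ell=\ell_k$ of the sets $D_j\subseteq C_j$, for $\lceil k/2\rceil\le j\le k$. There are $p\ge k/2$ blocks. Every super arm meets their union in at most $\ell_{\lceil k/2\rceil}$ arms, and maximality gives $\ell_{\lceil k/2\rceil}\le2\ell$.
- If $k\le13000$, take $p=2$ blocks of size $\ell=\ell_2$, inside $C_1\setminus C_2$ and $C_2\setminus C_1$. This is possible because $|C_1|\ge|C_2|$.

In both cases, the blocks meet the conditions of Lemma 4, and $\ell p^b\gtrsim\max_{k\ge2}\ell_kk^b$. Since $p\le K\le T$, we have $m\le1601T/p$.

**Noise term ($b=1/2$).** Use Gaussian outcomes of variance $\sigma^2$, with constant means $0$ and $\sigma/(400\sqrt m)$. The latter is at most $1$, since $m\ge T/K\ge\sigma^2$. Pinsker's inequality verifies the total variation condition. Lemma 4 gives regret $\gtrsim B\ell\sigma\sqrt{pT}$.

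**Growth term ($b=a$).** Use noiseless outcomes with
$$\mu^+(n)=1-\tfrac14n^{-a},\qquad\mu^-(n)=\mu^+(\min\{n,m\}).$$
Both curves are concave, with increments at most $\frac a4n^{-c}\le(n+1)^{-c}$.

If $k>13000$, then $m\le T/4$. For $t\ge T/2$, the curves differ by at least $\frac14(1-2^{-a})m^{-a}$. Lemma 4 gives regret $\gtrsim_cB\ell p^aT^{1-a}$.

If $p=2$, we argue directly and take $m=\lfloor T/3\rfloor\ge1$ instead. Let $r(C_j,\boldsymbol\mu)=B\sum_{i\in E_j}\mu_i$ for $j=1,2$, and give other super arms reward zero. A uniformly random block $E_J$ follows $\mu^+$, the other follows $\mu^-$, and all remaining arms are zero. Always playing $C_J$ earns $B\ell\mu^+(t)$ in round $t$, and no policy earns more in that round.

The first $m$ rounds are independent of $J$. So with probability at least $1/2$, at most $m/2$ of them play $C_J$. One of two cases then holds.

- At least $m/4$ of these rounds play a super arm of reward zero. Each costs at least $3B\ell/4$.
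- At least $s=\lceil m/4\rceil$ of them play $C_{3-J}$, which is disjoint from $E_J$. Every round $t\ge2m$ then earns at most $B\ell\mu^+(t-s)$, and so costs at least $B\ell s\cdot\frac a4T^{-c}$.

In both cases the regret is $\gtrsim_cB\ell T^{1-a}$.

Each reward above is also the expectation of a fixed function of the outcomes, as in the formulation of Song et al. In the noiseless cases, use $r$ itself. In the Gaussian case, use the multilinear polynomial that agrees with $r$ on the two-point grid of means.

**Part (a).** Since $kW(T/k)=k^aT^{1-a}+\sigma\sqrt{kT}$, the harder of the two constructions has average regret
$$\gtrsim_cB\max_{k\ge2}k\ell_kW(T/k).\tag{16}$$
Group the indices $k\ge2$ with $\ell_k>0$ by the value of $\lfloor\log_2\ell_k\rfloor$. There are at most $1+\log_2L$ groups. For every $n$,
$$\sum_{k\le n}W(T/k)\lesssim_cnW(T/n).\tag{17}$$
So a group with largest index $n$ contributes $\lesssim_cBn\ell_nW(T/n)$ to $\Gamma$. Together with (16), this proves (a).

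**Part (b).** Form $L$ disjoint groups of base arms, of sizes $n_g=|\{k:\ell_k\ge g\}|$ for $g\in[L]$. Let a super arm consist of one arm from each group. This family has the given cover profile.

Each group with $n_g\ge2$ is an $n_g$-armed problem. For such a problem, the constructions above have $\ell=1$, and their rewards agree with the additive reward on every instance used. So (16) gives a prior with average regret $\gtrsim_cBn_gW(T/n_g)$.

Draw the groups independently from these priors. Within one group, any policy acts as a randomized policy, because the data of the other groups are independent of that group. The regret is the sum of the regrets of the groups. By (17), it is
$$\gtrsim_cB\sum_g\sum_{k=2}^{n_g}W(T/k)=\Gamma.\qquad∎$$
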